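\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{When Is Mismatched Likelihood Testing\\ Optimal Among Efficient Tests?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a likelihood test run with mismatched, efficiently computable likelihoods performs as well as every test computed by a Boolean circuit of size $s$. For finitely many equiprobable i.i.d.\ hypotheses and a zero--one loss, the answer is determined by the \emph{conflicts} of the loss, i.e., the minimal sets of hypotheses with no acceptable decision in common. For large $s$, matching the error probability up to a factor $1+1/s$ and an additive term $2^{-s}$ takes likelihoods of circuit size $s^{\Theta(k)}$ in the worst case, where $k$ is the size of the largest conflict. For bounded likelihood ratios, the error exponent can be matched with size polynomial in $s$ and in the number $N$ of conflicts, and size $\Omega(N/\log N)$ is necessary in the worst case. The first upper bound extends to hidden Markov sources and, with $k=2$, to distance losses. The lower bounds are unconditional. All circuits are nonuniform and may depend on the true distributions.
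\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

Let $\bx=(x_1,\dotsc,x_n)$ be drawn i.i.d.\ from one of $M$ equiprobable distributions $P_1,\dotsc,P_M$ on $\Xc=\{0,1\}^d$, and write $[M]=\{1,\dotsc,M\}$. A test $\phi:\Xc^n\to\Ac$ selects a decision from a finite set $\Ac$. Given a zero--one loss $\ell:[M]\times\Ac\to\{0,1\}$, decision $a$ is \emph{acceptable} for hypothesis $i$ if $\ell(i,a)=0$. The error probability of the test is
\begin{equation}
\epsilon_n(\phi)=\frac1M\sum_{i=1}^M\sum_{\bx\in\Xc^n}P_i^n(\bx)\,\ell(i,\phi(\bx)).
\end{equation}
Ordinary $M$-ary testing has $\Ac=[M]$ and $\ell(i,a)=\one\{a\ne i\}$. Other losses describe composite testing, list testing and the exclusion of hypotheses.

A set of hypotheses is \emph{compatible} if some decision is acceptable for all of its members. We assume throughout that single hypotheses are compatible and that $[M]$ is not. A \emph{conflict} is a minimal incompatible set. Denoting the set of conflicts by $\Cc$, we define
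\begin{equation}
k=\max_{S\in\Cc}|S|,\qquad N=|\Cc|,
\end{equation}
and call $k$ the \emph{Helly number} of the loss. Ordinary testing has $k=2$ and $N=\binom M2$.

The optimal test minimizes $\sum_i\ell(i,a)P_i^n(\bx)$ over $a$, but evaluating the likelihoods can take a circuit of size exponential in $d$. Replacing them by a \emph{metric} $q=(q_1,\dotsc,q_M):\Xc\to(0,\infty)^M$ gives the mismatched likelihood test
\begin{equation}\label{eq:test}
\hat\phi_q(\bx)=\argmin_{a\in\Ac}\sum_{i=1}^M\ell(i,a)\prod_{j=1}^nq_i(x_j),
\end{equation}
where ties go to the first decision in a fixed order. For $M=2$ this is the mismatched likelihood ratio test, with the threshold absorbed into $q$. Boroumand and Guill\'en i F\`abregas \cite{BG20,BG22} found its error exponents, their worst case over relative entropy balls, and their sensitivity.

These works take the form \eqref{eq:test} as given. Its usual justification is the Neyman--Pearson lemma \cite{NP}, which needs the true likelihoods. When these are out of reach, an efficient test that examines the observations jointly might outperform every efficient metric.

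We measure efficiency by the \emph{size} of a Boolean circuit, i.e., its number of inputs, outputs and fan-in-two gates. A circuit for a metric outputs $M$ positive binary numbers in a common fixed-point format. Circuits may depend on $P_1,\dotsc,P_M$. Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

In this work, we determine for which zero--one losses the form \eqref{eq:test} costs only a polynomial increase in size. For error probabilities, this is the case exactly when $k$ is bounded. For error exponents under bounded likelihood ratios, it is the case exactly when $N$ is polynomial in the size of the loss matrix. Our positive results show that good metrics exist. We do not address how to learn them from samples.

The closest earlier results come from complexity-theoretic regularity and multicalibration \cite{TTV,HKRR}. For two i.i.d.\ hypotheses, Marcussen, Putterman and Vadhan \cite{MPV} and Dwork and Tankala \cite{DT} characterize the best advantage of an efficient test through proxy distributions; see \cite{Geier,SZ} for related product bounds. For a single observation, decision calibration and its relatives \cite{Zhao,GHKRW,HV} give one predictor that serves many losses. The guarantees in \cite{MPV,DT,Zhao,GHKRW,HV} have an additive error, at a cost polynomial in its inverse, so at polynomial cost they do not resolve exponentially small error probabilities. The computational Stein lemma of \cite{Meyer} gives a multi-letter expression. The computational Neyman--Pearson lemma of \cite{NW} concerns low-degree likelihood ratios and is of a different kind.

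Our construction uses the boosting scheme of \cite{TTV,HKRR}, concave potentials with multiplicative progress as in \cite{MM}, and the hybrid argument \cite{GM}. The lower bounds use circuit counting \cite{Shannon} and secret sharing \cite{Shamir}.

\section{Mismatched Likelihood Testing with Bounded Complexity}

The first result holds in a more general model. In a \emph{finite-state problem}, $Z_1,\dotsc,Z_n$ is a possibly inhomogeneous Markov chain on a finite set $\Zc$. Given the chain, the observations are independent with $X_j\sim P_{\theta_j(Z_j)}$, for known maps $\theta_j:\Zc\to[M]$. The loss is a function $\ell:\Zc\times\Ac\to[0,1]$, and
\begin{equation}\label{eq:hmm}
\epsilon_n(\phi)=\EE\big[\ell(Z_n,\phi(X_1,\dotsc,X_n))\big],\qquad
\hat\phi_q(\bx)=\argmin_{a\in\Ac}\EE\Big[\ell(Z_n,a)\prod_{j=1}^nq_{\theta_j(Z_j)}(x_j)\Big].
\end{equation}
The test $\hat\phi_q$ is computed by the forward recursion. A constant chain recovers Section~\ref{sec:intro}, and including a hypothesis index in the state gives testing between hidden Markov sources.

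For $\beta\in[0,\infty)^{\Zc}$ let $V(\beta)=\min_a\sum_z\beta(z)\ell(z,a)$, and let $\beta_S$ be $\beta$ with the entries outside $S$ set to zero. The loss has \emph{order $k$ with constant $H$} if
\begin{equation}\label{eq:order}
V(\beta)\le H\max_{|S|\le k}V(\beta_S)\quad\text{for all }\beta.
\end{equation}

\begin{lemma}\label{lem:order}
For a zero--one loss on $\Zc\times\Ac$ and any $\beta$ with $V(\beta)>0$, there is a conflict $S$ such that
\begin{equation}\label{eq:conflict}
V(\beta)\le|\Zc|\min_{z\in S}\beta(z)\le|\Zc|\,V(\beta_S).
\end{equation}
Hence Helly number $k$ implies order $k$ with constant $|\Zc|$. A loss $\ell(z,a)=\Delta(u(z),a)^r$, where $\Delta$ is a distance on $\Ac$, $u:\Zc\to\Ac$ and $r>0$, has order $2$ with constant $2^r|\Zc|$.
\end{lemma}

We call a problem \emph{$(s,k)$-bounded} if $n,|\Zc|,|\Ac|\le s$, its initial probabilities, transition probabilities and losses are ratios of $s$-bit integers, and its loss has order $k$ with constant $s$.

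\begin{theorem}\label{thm:upper}
Let $P_1,\dotsc,P_M$ be any distributions on $\{0,1\}^d$, and let $s\ge\max\{d,M,2\}$ and $k\ge1$ be integers. There is a metric $q$ of size $s^{O(\min\{k,M\})}$ such that, in every $(s,k)$-bounded finite-state problem, every test $\phi$ of size at most $s$ satisfies
\begin{equation}\label{eq:main}
\epsilon_n(\hat\phi_q)\le\Big(1+\frac1s\Big)\epsilon_n(\phi)+2^{-s}.
\end{equation}
\end{theorem}

\begin{remark}
The metric depends only on $P_1,\dotsc,P_M$, $s$ and $k$. With $k=2$, a single metric of polynomial size serves for $M$-ary testing, for testing between hidden Markov sources, and for mean-square filtering, under all priors and dynamics within the stated bounds. Thus the practice of feeding per-observation scores to a hidden Markov model \cite{BM} is nearly optimal among circuits of size $s$, even when errors are exponentially rare.
\end{remark}

\section{Limits of Mismatched Likelihood Testing}

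From here on we return to the i.i.d.\ setting of Section~\ref{sec:intro}. The next result shows that the exponent in Theorem~\ref{thm:upper} has the right order for every zero--one loss. This is so even for two observations, and even if the metric is designed to compete with one given test.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any zero--one loss with Helly number $k$ and any integer $R\ge\max\{M,|\Ac|\}$. There are distributions $P_1,\dotsc,P_M$ with $d\le R^{O(1)}$ and a test $\phi$ of size $R^{O(1)}$ such that every metric $q$ of size at most $cR^{k-1}/(k\log R)$ satisfies
\begin{equation}\label{eq:lower}
\epsilon_2(\hat\phi_q)\ge\max\big\{2^R\epsilon_2(\phi),\,2^{-O(R^4)}\big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:prob}
For a family of zero--one losses, the following are equivalent.
\begin{enumerate}
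\item There is a constant $C$ such that for every loss in the family, all distributions, every $s\ge\max\{d,M,|\Ac|\}$ and every test $\phi$ of size at most $s$, some metric of size at most $s^C$ satisfies \eqref{eq:main}.
\item The Helly numbers of the family are bounded.
\end{enumerate}
\end{corollary}

\begin{remark}
In the construction, the error probability is dominated by rare pairs of observations whose log-likelihood ratios cancel on a conflict. With $k$ hypotheses in the conflict, there are $R^{k-1}$ ways to cancel. In each of them, one observation carries a key that interprets the other. A joint test reads the key from the data, whereas a metric has to store the keys.
\end{remark}

\section{Mismatched Likelihood Testing Exponents}

Error exponents are a coarser criterion, and they depend on the number of conflicts rather than their size. In this section we assume that, for an integer $B\ge1$,
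\begin{equation}\label{eq:ratio}
P_i(x)\le2^{B-1}P_l(x)\quad\text{for all }i,l\in[M],\ x\in\Xc.
\end{equation}
With $\mathcal P(S)$ denoting the distributions on $S$, define
\begin{equation}\label{eq:dual}
\hat E(q)=\min_{S\in\Cc}\ \min_{i\in[M]}\ \max_{\lambda\in\mathcal P(S)}\ -\log\sum_{x\in\Xc}P_i(x)\prod_{l\in S}\Big(\frac{q_l(x)}{q_i(x)}\Big)^{\lambda_l}.
\end{equation}
This is an $M$-ary counterpart of the dual expressions in \cite{BG20}. For $q_i=P_i$ it gives the least pairwise Chernoff information in ordinary testing \cite{LJ}, and the multivariate Chernoff divergence in exclusion \cite{MNW}.

\begin{theorem}\label{thm:exp}
For every zero--one loss, every metric $q$ and every $n$,
\begin{equation}\label{eq:ach}
\epsilon_n(\hat\phi_q)\le MNe^{-n\hat E(q)}.
\end{equation}
Furthermore, if \eqref{eq:ratio} holds and $s\ge\max\{d,M,|\Ac|,B\}$, there is a metric $q$ of size $(Ns)^{O(1)}$ such that every test $\phi$ of size at most $s$ on $n$ observations satisfies
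\begin{equation}\label{eq:conv}
-\frac1n\log\epsilon_n(\phi)\le\hat E(q)+\Delta_n,\qquad
\Delta_n=B\sqrt{\frac{8\log(4M)}{n}}+\frac{2+\log(4M^2)}{n}.
\end{equation}
\end{theorem}

\begin{remark}
It was observed in \cite{BG20} that, under mismatch, the tilted distributions that dominate the different errors need not coincide. The classical converse relies on their being equal. In the proof of Theorem~\ref{thm:exp}, we choose $q$ so that the tilted distributions of each conflict are indistinguishable to small circuits. They may remain far apart in total variation, but this is enough for a converse against efficient tests.
\end{remark}

\begin{theorem}\label{thm:explower}
There is an absolute constant $c>0$ with the following property. Fix any zero--one loss with $N\ge2$ conflicts and any integer $E\ge1$. There are distributions satisfying \eqref{eq:ratio} with $d,B=O(ME)$ such that:
\begin{enumerate}
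\item for every even $n$, a test of size $(nM|\Ac|E)^{O(1)}$ has error probability at most $e^{-nE}$;
\item every metric $q$ of size at most $cN/\log N$ satisfies
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\epsilon_n(\hat\phi_q)\le M\log(2M)+3.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
For a family of zero--one losses, the following are equivalent.
\begin{enumerate}
\item There is a constant $C$ such that for every loss in the family, all distributions satisfying \eqref{eq:ratio}, every $s\ge\max\{d,M,|\Ac|,B\}$ and every test $\phi$ of size at most $s$ on $n$ observations, some metric of size at most $s^C$ satisfies
\begin{equation}\label{eq:expmatch}
\liminf_{n'\to\infty}-\frac1{n'}\log\epsilon_{n'}(\hat\phi_q)\ge-\frac1n\log\epsilon_n(\phi)-\Delta_n.
\end{equation}
\item Over the family, $N$ is bounded by a polynomial in $M|\Ac|$.
\end{enumerate}
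\end{corollary}

\begin{example}
Three behaviors occur as $M$ grows. If the test outputs a list of fixed size $L$ that should contain the true hypothesis, then $k=L+1$ and $N=\binom M{L+1}$. Metrics of polynomial size match both error probabilities and exponents.

If the test must name one false hypothesis, the only conflict is $[M]$, so $k=M$ and $N=1$. Metrics of polynomial size match the exponents but, in the worst case, not the error probabilities.

Finally, group the hypotheses in pairs and ask for a pair that does not contain the true one. The conflicts are the sets with one element from each pair, so $k=M/2$ and $N=2^{M/2}$. For suitable distributions, a test of polynomial size has exponent at least $M^2$, while every metric of size $2^{o(M)}$ has exponent $O(M\log M)$.
\end{example}

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:order}}

If $V(\beta)>0$, the support of $\beta$ is incompatible. Let $t$ be the largest number for which $\{z:\beta(z)\ge t\}$ is incompatible, and let $S$ be a conflict inside this set. The set $\{z:\beta(z)>t\}$ is compatible, so $V(\beta)\le|\Zc|t$. Every decision is unacceptable for some member of $S$, so $V(\beta_S)\ge\min_{z\in S}\beta(z)\ge t$. This proves \eqref{eq:conflict}.

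For a distance loss, let $z^*$ maximize $\beta$. Every decision is at distance at least $\frac12\Delta(u(z),u(z^*))$ from $u(z)$ or from $u(z^*)$. Hence $\beta(z)\ell(z,u(z^*))\le2^rV(\beta_{\{z,z^*\}})$, and summing over $z$ gives the claim.

\subsection{Proof of Theorem \ref{thm:upper}}

We first prove a lemma that is also used for Theorem~\ref{thm:exp}. Fix an integer $B\ge1$, a number $\xi$ with $1/\xi$ a positive integer, a distribution $\mu$ on $\Xc$ and a function $p:\Xc\to[2^{1-B},2^{B-1}]^M$. Expectations in this subsection are under $\mu$ or $\mu^n$. The relative errors of a metric are
\begin{equation}
r_i(x)=\frac{p_i(x)}{q_i(x)}-1.
\end{equation}

We use two kinds of \emph{kernels} $\Phi:(0,\infty)^M\to(0,\infty)$. Each has a support $I\subseteq[M]$ and a weight function $\sigma$. A \emph{harmonic} kernel is specified by $I$ and a corner $c\in\{2^{-B},2^{1-B},\dotsc,2^{B-1}\}^I$:
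\begin{equation}
\Phi_c(y)=\Big(1+\sum_{i\in I}\frac{c_i}{y_i}\Big)^{-1},\qquad
\sigma(y)=\frac{\one\{y\in\Bc_c\}}{2(M+1)^3},\qquad
\Bc_c=\{y:c_i\le y_i<2c_i\text{ for }i\in I\}.
\end{equation}
A \emph{geometric} kernel has $I=[M]$ and is specified by a probability vector $(\alpha_0,\dotsc,\alpha_M)$ whose entries are positive multiples of $\xi$:
\begin{equation}
\Phi_\alpha(y)=\prod_{i=1}^My_i^{\alpha_i},\qquad\sigma(y)=\xi^2\Phi_\alpha(y).
\end{equation}
For either kind, put $\omega_i=y_i\partial_i\log\Phi$ and $\omega_0=1-\sum_{i=1}^M\omega_i$. Thus $\omega_0=\Phi$ and $\omega_i=\Phi c_i/y_i$ for $i\in I$ in the harmonic case, and $\omega=\alpha$ in the geometric case. Differentiating twice, we obtain
\begin{equation}\label{eq:hess}
G_\Phi(y)_{il}\triangleq-y_iy_l\,\partial_i\partial_l\Phi(y)=\gamma\,\Phi(y)\big(\omega_i\one\{i=l\}-\omega_i\omega_l\big),\qquad i,l\in[M],
\end{equation}
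with $\gamma=2$ and $\gamma=1$, respectively. This matrix is symmetric and its off-diagonal entries are nonpositive. Its $i$-th row sum is $\gamma\Phi\omega_0\omega_i\ge0$. For $i\in I$, this sum is positive and at least $\sigma(y)$. Finally, define
\begin{equation}\label{eq:J}
J_\Phi(q)=\EE\big[\Phi(q)+\nabla\Phi(q)\cdot(p-q)\big]=\EE\Big[\Phi(q)\Big(\omega_0+\sum_{i=1}^M\omega_i\frac{p_i}{q_i}\Big)\Big].
\end{equation}

\begin{lemma}\label{lem:balance}
Let $\Gc_1,\dotsc,\Gc_K$ be nonempty sets of kernels. Suppose that for each $i\in[M]$, one of these sets consists of kernels whose supports contain $i$. Let $0<\delta<1$ and $t\ge1$. There is a metric $q:\Xc\to[2^{-B},2^B)^M$, with $O(B+\log(K/\delta))$ bits per coordinate and size $(tdKMB/(\delta\xi))^{O(1)}$, such that the following holds. Each $\Gc_g$ contains a kernel $\Phi$ that minimizes $J_\Phi(q)$ over $\Gc_g$ and satisfies
\begin{equation}\label{eq:balance}
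\big|\EE[\sigma(q)\,h\,r_i]\big|\le\delta J_\Phi(q)
\end{equation}
for every $i$ in its support and every $h:\Xc\to\{0,1\}$ computed from $(x,q(x))$ by a circuit of size at most $t$.
\end{lemma}

\begin{IEEEproof}
Starting from $q_i\equiv1$, we repeatedly decrease the potential
\begin{equation}
\Psi(q)=\sum_{g=1}^K\min_{\Phi\in\Gc_g}\log J_\Phi(q).
\end{equation}
For metrics in the stated range, \eqref{eq:J} gives $|\Psi(q)|=O(K(B+\log M))$.

Consider the path $q_i^\tau=q_ie^{\tau v_i}$, where $v:\Xc\to[-1,1]^M$. The first form in \eqref{eq:J} gives
\begin{equation}\label{eq:grad}
\frac{d}{d\tau}J_\Phi(q^\tau)\Big|_{\tau=0}=-\EE\big[v^TG_\Phi(q)\,r\big].
\end{equation}
By the second form, $J_\Phi$ is a positive combination of the terms $\Phi^2$ and $\Phi^2/q_i^2$ in the harmonic case, and of $\Phi$ and $\Phi/q_i$ in the geometric case. Along the path, each term is $e^{\psi(\tau)}$ with $\psi$ concave and $|\psi'|\le4$. The second derivative of $\log J_\Phi$ is an average of the $\psi''$ plus a variance of the $\psi'$. Therefore,
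\begin{equation}\label{eq:smooth}
\Big|\frac{d}{d\tau}\log J_\Phi(q^\tau)\Big|\le4,\qquad\frac{d^2}{d\tau^2}\log J_\Phi(q^\tau)\le16.
\end{equation}

Choose current minimizers $\Phi_1,\dotsc,\Phi_K$, with values $J_1,\dotsc,J_K$ and weights $\sigma_1,\dotsc,\sigma_K$. If they satisfy \eqref{eq:balance}, we stop. Otherwise, there are $g,i,h$ and a sign $\varsigma\in\{-1,1\}$ such that
\begin{equation}
\varsigma\,\EE[b\,r_i]>\delta,\qquad b(x)=\sigma_g(q(x))h(x)/J_g.
\end{equation}
Correcting $q_i$ alone could increase the other terms of $\Psi$, so we move several coordinates together. Let
\begin{equation}
G(x)=\sum_{g'=1}^KG_{\Phi_{g'}}(q(x))/J_{g'}.
\end{equation}
This matrix has nonpositive off-diagonal entries and positive row sums, and its $i$-th row sum is at least $b(x)$. Let $U(x)=\{l:q_l(x)<2^{B-1}\}$ if $\varsigma=1$, and $U(x)=\{l:q_l(x)>2^{1-B}\}$ if $\varsigma=-1$. The range of $p$ ensures that $\varsigma r_l\le0$ for $l\notin U$. Define the vector $u(x)$ by
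\begin{equation}\label{eq:system}
(Gu)_l=b\,\one\{l=i\}\ \text{ for }l\in U,\qquad u_l=0\ \text{ for }l\notin U.
\end{equation}
The submatrix $G_{UU}$ is strictly diagonally dominant with nonpositive off-diagonal entries, so it has an entrywise nonnegative inverse. Its row sums dominate the right-hand side of \eqref{eq:system}. It follows that $0\le u_l\le1$ for all $l$, and hence that $(Gu)_l\le0$ for $l\notin U$. Taking $v=\varsigma u$, we get at every $x$
\begin{equation}
v^TGr=\sum_l(Gu)_l\,\varsigma r_l\ge\varsigma\,b\,r_i.
\end{equation}
This includes the case $i\notin U$, where $u=0$ and $\varsigma r_i\le0$.

By \eqref{eq:grad}, the derivative of $\sum_{g'}\log J_{\Phi_{g'}}(q^\tau)$ at zero is below $-\delta$. By \eqref{eq:smooth}, the step $\tau=\delta/(16K)$ lowers $\Psi$ by at least $\delta^2/(32K)$. We round the new values so that each $\log q_l$ has error at most $\delta^2/(256K^2)$, coordinates outside $U$ do not change, and no coordinate moves against $\varsigma$. The stated number of bits suffices for this. By \eqref{eq:smooth}, the net decrease is at least $\delta^2/(64K)$. Each coordinate changes by a factor less than $2$, so the definition of $U$ keeps the metric in range. The procedure thus stops after $O(K^2(B+\log M)/\delta^2)$ steps.

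Each step appends to the circuit one copy of $h$ and a circuit that computes the update from $q(x)$ and $h(x)$. The kernels $\Phi_{g'}$ and approximations of the $J_{g'}$ are stored as constants. The entries of $G$ are at most $K(M2^B)^{O(1)}$ in magnitude and its row sums are at least $\xi^2(M2^B)^{-O(1)}$. Hence polynomially many bits of precision suffice to solve \eqref{eq:system} to the required accuracy, which proves the size bound.
\end{IEEEproof}

We now prove the theorem in three steps.

\emph{Step 1: Choice of the metric.} Let $\mu=\frac1M\sum_iP_i$, $\rho=2^{-s}/(3s)$ and $P_i'=(1-\rho)P_i+\rho\mu$. Denote by $\epsilon_n'$ the expected loss when the $P_i'$ replace the $P_i$. By coupling, $|\epsilon_n'-\epsilon_n|\le n\rho$ for every test. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\epsilon_n'(\hat\phi_q)\le(1+1/s)\,\epsilon_n'(\phi).
\end{equation}
Let $p_i=P_i'/\mu\in[\rho,M]$, with $p_i=1$ where $\mu$ vanishes. We can take $B=O(s)$.

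Apply Lemma~\ref{lem:balance} with $\xi=1$ and one singleton set $\{\Phi_c\}$ for each harmonic kernel with $|I|=\min\{k+1,M\}$. The number of sets is $K=s^{O(\min\{k,M\})}$. Choose
\begin{equation}
\delta_1=\frac1{72s^6K},\qquad\delta=\frac{\delta_1}{2(M+1)^3},\qquad t=Ks^{C},
\end{equation}
with $C$ a large absolute constant. The resulting metric has the required size and has $s^{O(1)}$ bits per coordinate, independently of $C$. Writing $J_c=J_{\Phi_c}(q)$, we have
\begin{equation}\label{eq:box}
\big|\EE[\one\{q\in\Bc_c\}\,h\,r_i]\big|\le\delta_1J_c\qquad\text{for }i\in I.
\end{equation}

\emph{Step 2: Relative accuracy for one observation.} Let $\kappa:[0,\infty)^M\to[0,\infty)$ be nondecreasing, with $\kappa(\lambda y)\ge\lambda\kappa(y)$ for $0\le\lambda\le1$. We regard a corner $c$ as a vector that vanishes outside $I$. Since $\Phi_c(y)\le1$ and $\Phi_c(y)c\le y$, we have
\begin{align}
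\kappa(c)\Phi_c(y)&\le\kappa(y)&&\text{for all }y,\label{eq:minor}\\
\kappa(c)\le\kappa(y_I)&\le2\kappa(c)&&\text{for }y\in\Bc_c.\label{eq:major}
\end{align}
Each $\Phi_c$ is itself such a function $\kappa$. Let $\Gamma=\max_cJ_c/\EE[\Phi_c(q)]$. The boxes $\Bc_{c'}$ with the same support $I$ as $c$ partition the range of $q$. For $i\in I$, \eqref{eq:box}--\eqref{eq:major} give
\begin{equation}
\EE\Big[\Phi_c(q)\frac{p_i}{q_i}\Big]\le\sum_{c'}2\Phi_c(c')\big(\mu(q\in\Bc_{c'})+\delta_1J_{c'}\big)\le(2+2K\delta_1\Gamma)\,\EE[\Phi_c(q)].
\end{equation}
Using $\omega_0,\omega_i\le1$ in \eqref{eq:J}, we get $\Gamma\le1+2M+2MK\delta_1\Gamma$. Since $2MK\delta_1\le\frac12$, this yields $\Gamma\le6M$.

Suppose now that, in addition,
\begin{equation}\label{eq:kappaorder}
\kappa(y)\le s^2\max_{|I|\le k}\kappa(y_I)\quad\text{for all }y.
\end{equation}
Let $g$ satisfy $0\le g(x)\le\kappa(q(x))$ and be computed exactly, as a fraction, from $(x,q(x))$ by a circuit of size $s^{O(1)}$. We claim that for every $i$,
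\begin{equation}\label{eq:onestep}
\big|\EE[g\,r_i]\big|\le\frac1{6s^3}\,\EE[\kappa(q)].
\end{equation}
By \eqref{eq:kappaorder}, monotonicity and \eqref{eq:major}, each $x$ has a corner $c$ with $i$ in its support, $q(x)\in\Bc_c$ and $g(x)\le2s^2\kappa(c)$. Let $c(x)$ be the first such corner. Then
\begin{equation}
g(x)=\sum_c\int_0^{2s^2\kappa(c)}\one\{c(x)=c,\ g(x)>\tau\}\,d\tau.
\end{equation}
Each indicator is computed by comparing $g(x)$ and the coordinates of $q(x)$ with $O(KM)$ constants. Since $g$ takes finitely many values, a real constant can be replaced by a neighboring value of $g$. The indicators therefore have size at most $t$. By \eqref{eq:box} and \eqref{eq:minor},
\begin{equation}
\big|\EE[g\,r_i]\big|\le\sum_c2s^2\kappa(c)\,\delta_1J_c\le12s^2MK\delta_1\,\EE[\kappa(q)],
\end{equation}
which proves \eqref{eq:onestep}.

\emph{Step 3: From one observation to $n$.} Fix an $(s,k)$-bounded problem and a test $\phi$ of size at most $s$. Add a single initial state at time $0$, let $T_j(z',z)$ be the transition probabilities into time $j$, and discard at each time the states of probability zero. Define the forward weights
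\begin{equation}
\hat F_0=1,\qquad\hat F_j(z)=q_{\theta_j(z)}(x_j)\sum_{z'}\hat F_{j-1}(z')T_j(z',z),
\end{equation}
and define $F_j$ in the same way with $p$ in place of $q$. These weights are positive. For any test $\psi$,
\begin{equation}
\epsilon_n'(\psi)=\EE\Big[\sum_zF_n(z)\ell(z,\psi)\Big].
\end{equation}
The ratios $R_j=F_j/\hat F_j$ satisfy
\begin{equation}\label{eq:rec}
R_j(z)=\big(1+r_{\theta_j(z)}(x_j)\big)\bar R_j(z),\qquad\bar R_j(z)=\sum_{z'}b_j(z'|z)R_{j-1}(z'),
\end{equation}
where $b_j(\cdot|z)$ is the distribution proportional to $\hat F_{j-1}(\cdot)T_j(\cdot,z)$. Note that $\bar R_j$ does not depend on $x_j$.

Let $m(\bx)=V(\hat F_n)$. Fix all observations but the $j$-th, and let $\kappa(y)$ be the value of $m$ when $q(x_j)$ is replaced by $y$. Then $\kappa(y)=V(\beta)$, where $\beta=\sum_iy_i\beta^i$ for fixed nonnegative vectors $\beta^i$. In particular, $\kappa$ is nondecreasing and homogeneous. Take a set $S$ attaining the maximum in \eqref{eq:order}. For each $z\in S$ choose an $i$ maximizing $y_i\beta^i(z)$, and let $I$ collect these indices. Then $|I|\le k$ and $\beta_S\le M\sum_{i\in I}y_i\beta^i$. Hence $\kappa(y)\le sM\kappa(y_I)$, and \eqref{eq:kappaorder} holds.

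We next define sets $\Dc_j$ of nonnegative vectors $g$, indexed by the states at time $j$ and depending on $\bx$, with $\sum_zg(z)=m$. Every $\Dc_j$ contains the vectors $m\one_z$ concentrated on one state $z$. The set $\Dc_n$ also contains, for $\psi\in\{\phi,\hat\phi_q\}$,
\begin{equation}
g^\psi(z)=m\,\frac{\hat F_n(z)\ell(z,\psi)}{\sum_{z'}\hat F_n(z')\ell(z',\psi)}.
\end{equation}
If the denominator vanishes, then $m=0$ and we set $g^\psi=0$. For each $g\in\Dc_j$, the set $\Dc_{j-1}$ also contains $gb_j=\sum_zg(z)b_j(\cdot|z)$. All these vectors are computed exactly from $\bx$ and $q(x_1),\dotsc,q(x_n)$ by circuits of size $s^{O(1)}$.

We show by induction on $j$ that, with $\eta_j=(1+\frac1{6s^2})^j-1$,
\begin{equation}\label{eq:induct}
\Big|\EE\Big[\sum_zg(z)R_j(z)\Big]-\EE[m]\Big|\le\eta_j\,\EE[m]\qquad\text{for all }g\in\Dc_j.
\end{equation}
The case $j=0$ holds since $R_0=1$. For $j\ge1$, \eqref{eq:rec} gives
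\begin{equation}\label{eq:diff}
\EE\Big[\sum_zg(z)R_j(z)\Big]-\EE\Big[\sum_{z'}(gb_j)(z')R_{j-1}(z')\Big]=\sum_z\EE\big[\bar R_j(z)\,g(z)\,r_{\theta_j(z)}(x_j)\big].
\end{equation}
Condition on all observations but the $j$-th, so that they and their metric values become constants, and apply \eqref{eq:onestep}. Each term on the right of \eqref{eq:diff} is then at most $\EE[m\bar R_j(z)]/(6s^3)$ in magnitude. The induction hypothesis for $(m\one_z)b_j$ gives $\EE[m\bar R_j(z)]\le(1+\eta_{j-1})\EE[m]$. There are at most $s$ states and $\eta_j=\eta_{j-1}+(1+\eta_{j-1})/(6s^2)$, so \eqref{eq:induct} follows.

Finally, the definition of $m$ gives $\sum_zg^\psi(z)R_n(z)\le\sum_zF_n(z)\ell(z,\psi)$, with equality for $\psi=\hat\phi_q$. Therefore,
\begin{equation}
\epsilon_n'(\hat\phi_q)\le(1+\eta_n)\EE[m],\qquad\epsilon_n'(\phi)\ge(1-\eta_n)\EE[m].
\end{equation}
Since $\eta_n\le1/(3s)$, this proves \eqref{eq:goal}.

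\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:prob}}

Relabel the hypotheses so that $S=[k]$ is a conflict. Let $\mathcal T$ be the set of integer vectors $t=(t_1,\dotsc,t_k)$ with $t_1,\dotsc,t_{k-1}\in[R]$ and $\sum_it_i=0$, and let $T=|\mathcal T|=R^{k-1}$. Choose an integer $m=O(M\log(M|\Ac|))$ such that
\begin{equation}\label{eq:m}
(2m|\Ac|^2+1)^M\le2^{m-1},
\end{equation}
and set
\begin{equation}
\Lambda=2^{R+2}(m+1)^2T,\qquad\zeta=\frac{\Lambda^{-kR}}{(m+1)T}.
\end{equation}
Assign to each $t\in\mathcal T$ a key $u^t\in\{1,2\}^m$, to be chosen below. For $i\in S$, $t\in\mathcal T$ and $l\in[m]$, let
\begin{equation}
P_i(+,t,l)=\zeta\Lambda^{t_i}\one\{i\ne u^t_l\},\qquad P_i(-,t,u^t)=\zeta\Lambda^{-t_i}.
\end{equation}
These masses sum to at most one, and the remainder goes to a symbol $(*,i)$. For $i\notin S$, all the mass is on $(*,i)$. Symbols are encoded field by field in $R^{O(1)}$ bits.

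The test $\phi$ works as follows. If it sees a symbol $(*,i)$, it takes a decision acceptable for $i$. Otherwise, it selects some $i\in S$ and takes a decision acceptable for the compatible set $S\setminus\{i\}$. To select $i$, it adds the signed vectors $\pm t$ of the two observations. If the sum is nonzero, it has a coordinate that is at most $-1$, and the test selects such a coordinate. If the sum is zero, the observations are $(+,t,l)$ and $(-,t,u)$ in some order. The test then selects $i=u_l$, which cannot be the true hypothesis.

This test has size $R^{O(1)}$. It errs only when the sum is nonzero, and each such pair of symbols contributes at most $\zeta^2/(M\Lambda)$. Hence
\begin{equation}\label{eq:competitor}
\epsilon_2(\phi)\le\frac{(m+1)^2T^2\zeta^2}{M\Lambda}=2^{-R}\,\frac{T\zeta^2}{4M}.
\end{equation}

Now fix a metric $q$ and $t\in\mathcal T$. For $y\in\mathbb R^M$, let $a_l(y)$ be the first minimizer of $\sum_i\ell(i,a)q_i(+,t,l)y_i$. Call $u\in\{1,2\}^m$ \emph{realizable} if there is a $y$ such that $a_l(y)$ is acceptable for $S\setminus\{u_l\}$ for every $l$. No decision is acceptable for both $S\setminus\{1\}$ and $S\setminus\{2\}$. Thus $u$ is determined by $a_1(y),\dotsc,a_m(y)$, and hence by the signs of $F\le m|\Ac|^2$ linear forms in $y$.

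The largest number $w(F,M)$ of sign patterns of $F$ linear forms on $\mathbb R^M$, zeros included, satisfies $w(F,M)\le w(F-1,M)+2w(F-1,M-1)$. Indeed, a new form can split only those cells that meet its zero set, and splits each into at most three. By induction, $w(F,M)\le(2F+1)^M$. By \eqref{eq:m}, at most half of all keys are realizable.

If $u^t$ is not realizable, take $y=q(-,t,u^t)$. For some $l$, the decision of $\hat\phi_q$ on the pair $(+,t,l),(-,t,u^t)$ is then unacceptable for some $i\in S\setminus\{u^t_l\}$. This contributes $\zeta^2/M$ to the error probability.

Draw the keys independently and uniformly. By Hoeffding's inequality \cite{Hoeffding}, the probability that fewer than $T/4$ of them are unrealizable for $q$ is at most $e^{-T/8}$. There are $2^{O(w\log w)}$ circuits of size at most $w$. For small enough $c$, the union bound therefore gives keys for which every metric of size at most $cT/\log T$ satisfies
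\begin{equation}
\epsilon_2(\hat\phi_q)\ge\frac{T\zeta^2}{4M}.
\end{equation}
Together with \eqref{eq:competitor} and $\log(1/\zeta)=O(R^4)$, this proves \eqref{eq:lower}.

In the corollary, statement 2 implies statement 1 by Theorem~\ref{thm:upper} and Lemma~\ref{lem:order}. Conversely, take $s=R^{C_0}$ in Theorem~\ref{thm:lower}, with $C_0$ a large absolute constant. Then $d$ and the size of $\phi$ are at most $s$, and \eqref{eq:lower} gives $\epsilon_2(\hat\phi_q)\ge2\epsilon_2(\phi)+2^{1-s}$, which contradicts \eqref{eq:main}. Statement 1 thus requires $R^{CC_0}>cR^{k-1}/(k\log R)$ for all large $R$, so $k\le CC_0+1$.

\subsection{Proof of Theorem \ref{thm:exp}}

Let $\beta(l)=\prod_jq_l(x_j)$. If $\hat\phi_q$ errs under hypothesis $i$, then $V(\beta)\ge\beta(i)$. By \eqref{eq:conflict}, some conflict $S$ has $\beta(l)\ge\beta(i)/M$ for all $l\in S$. Hence $\prod_{l\in S}(\beta(l)/\beta(i))^{\lambda_l}\ge1/M$ for every $\lambda\in\mathcal P(S)$. Markov's inequality and a union bound over $S$ give \eqref{eq:ach}.

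For the second part, let $\mu=\frac1M\sum_iP_i$ and $p_i=P_i/\mu$, with $p_i=1$ where $\mu$ vanishes. By \eqref{eq:ratio}, $p$ lies in the range required by Lemma~\ref{lem:balance}. Let $\xi=1/(Cs^4)$, with $C$ a large absolute integer. For each conflict $S$, let $\Gc_S$ consist of the geometric kernels with $\alpha_l=\xi$ for all $l\in\{0,\dotsc,M\}\setminus S$. Apply the lemma to these $N$ sets with $\delta=\xi^4$ and $t=s^C$. The resulting metric $q$ has size $(Ns)^{O(1)}$.

Fix $S$, and let $\Phi_\alpha$ be the minimizer given by the lemma, with value $J_S$. Put $P_0=\mu$, $q_0\equiv1$ and $f_l=\log q_l$. For $0\le i\le M$, define the tilted distributions
\begin{equation}
Q_i(x)=\frac{P_i(x)\,\Phi_\alpha(q(x))}{Y_i\,q_i(x)},
\end{equation}
where $Y_i$ is the normalizing constant. Then $J_S=\sum_{i=0}^M\alpha_iY_i$, and \eqref{eq:balance} reads
\begin{equation}
\big|Y_i\EE_{Q_i}[h]-Y_0\EE_{Q_0}[h]\big|\le\xi^2J_S.
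\end{equation}
Using this first with $h\equiv1$ and then with a general $h$, we obtain
\begin{equation}\label{eq:indist}
|Y_i-J_S|\le2\xi^2J_S,\qquad\big|\EE_{Q_i}[h]-\EE_{Q_0}[h]\big|\le4\xi^2.
\end{equation}

Obtain $\lambda\in\mathcal P(S)$ from $\alpha$ by moving the mass outside $S$ to one element of $S$. Since $|f_l-f_j|\le2B$, we have $\prod_{l\in S}q_l^{\lambda_l}\le e^{2B(M+1)\xi}\Phi_\alpha(q)$. Substituting into \eqref{eq:dual} and using \eqref{eq:indist} for every conflict, we get
\begin{equation}\label{eq:Elower}
\hat E(q)\ge\min_{S\in\Cc}(-\log J_S)-\frac1s.
\end{equation}

From now on, let $S$ attain this minimum, and let $i\in S$. Consider $j\ne i$ with $\alpha_j\ge2\xi$, so that $j\in S$. Moving mass $\xi$ from $j$ to $i$ gives a vector $\alpha'$ with $\Phi_{\alpha'}\in\Gc_S$. By minimality,
\begin{equation}\label{eq:minimal}
J_S\le J_{\Phi_{\alpha'}}(q)=\sum_{l=0}^M\alpha_l'Y_l\,\EE_{Q_l}\big[e^{\xi(f_i-f_j)}\big].
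\end{equation}
The superlevel sets of $f_i-f_j$ are computed by comparing $q_i/q_j$ with a constant. By \eqref{eq:indist}, the means of $f_i-f_j$ under $Q_0,\dotsc,Q_M$ therefore differ by $O(B\xi^2)$. Using $e^w\le1+w+w^2$ for $|w|\le1$ in \eqref{eq:minimal}, we obtain
\begin{equation}
1\le(1+2\xi^2)\big(1+\xi\,\EE_{Q_i}[f_i-f_j]+O(B^2\xi^2)\big),
\end{equation}
and thus $\EE_{Q_i}[f_j-f_i]\le O(B^2\xi)$. The indices with $\alpha_j=\xi$ have total mass at most $(M+1)\xi$. Consequently, the relative entropy satisfies
\begin{equation}\label{eq:D}
D(Q_i\|P_i)=\sum_{j=0}^M\alpha_j\EE_{Q_i}[f_j-f_i]-\log Y_i\le-\log J_S+O(MB^2\xi)\le\hat E(q)+\frac2s,
\end{equation}
where the last step uses \eqref{eq:Elower} and the choice of $\xi$.

Let $\phi$ have size at most $s$, so that $n\le s$, and let $\mathcal E_i=\{\bx:\ell(i,\phi(\bx))=1\}$. As $S$ is a conflict, the sets $\mathcal E_i$ with $i\in S$ cover $\Xc^n$. Hence $Q_0^n(\mathcal E_i)\ge1/M$ for some $i\in S$. Replace $Q_0$ by $Q_i$ one coordinate at a time. With the other coordinates fixed, the indicator of $\mathcal E_i$ has size at most $t$, so \eqref{eq:indist} gives
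\begin{equation}
Q_i^n(\mathcal E_i)\ge\frac1M-4n\xi^2\ge\frac1{2M}.
\end{equation}
The function $\log(Q_i/P_i)$ takes values in an interval of length $4B$. Let $\tau=B\sqrt{8n\log(4M)}$. By Hoeffding's inequality, $\log(Q_i^n/P_i^n)$ exceeds $nD(Q_i\|P_i)+\tau$ with $Q_i^n$-probability at most $1/(4M)$. Therefore,
\begin{equation}
\epsilon_n(\phi)\ge\frac1MP_i^n(\mathcal E_i)\ge\frac1{4M^2}\,e^{-nD(Q_i\|P_i)-\tau}.
\end{equation}
Combining this with \eqref{eq:D} and $n\le s$ yields \eqref{eq:conv}.

\subsection{Proof of Theorem \ref{thm:explower} and Corollary \ref{cor:exp}}

Let $m=3ME+M+2$, and let $\mathbb F$ be the field with $2^m$ elements. Assign to each conflict $S$ a pair $(a_S,b_S)\in\mathbb F^2$, to be chosen below. For a bit $v$, let $j(S,v)$ be the smallest element of $S$ if $v$ equals the first bit of $a_S$, and the second smallest otherwise.

Under hypothesis $i$, draw a subset $S\subseteq[M]$, an element $w\in\mathbb F$ and a bit $v$, independently and uniformly. If $S$ is a conflict and $i\in S\setminus\{j(S,v)\}$, output
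\begin{equation}
x(S,w,v)=(S,\,w,\,a_Sw+b_S,\,v).
\end{equation}
Otherwise, output $(*,i)$. Call this distribution $P_i^0$, and let
\begin{equation}\label{eq:mix}
P_i=(1-2^{-m})P_i^0+\frac{2^{-m}}M\sum_lP_l^0.
\end{equation}
The likelihood ratios are at most $M2^m$, so $d,B=O(ME)$.

For part 1, split the observations into $n/2$ pairs and map each pair to a set, as follows.
\begin{itemize}
\item If the pair contains a symbol $(*,i)$, take $\{i\}$ for the first such symbol.
\item If it shows conflicts $S\ne S'$, take $S\cap S'$.
\item If it shows the same $S$ with different values of $w$, solve for $a_S$ and take $S\setminus\{j(S,v)\}$, with $v$ from the first observation.
\item Otherwise, take the empty set.
\end{itemize}
Each of these sets is a singleton or a proper subset of a conflict, and so is compatible. A set misses the true hypothesis only if one of the two observations comes from the second term of \eqref{eq:mix} or the two values of $w$ coincide. This has probability at most $3\cdot2^{-m}$.

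Let $A$ be the set of hypotheses missed by fewer than $n/(2M)$ of the $n/2$ sets. At least one of the sets contains $A$, so $A$ is compatible. The test finds a decision acceptable for $A$ by scanning the loss matrix. It has the stated size, and its error probability is at most
\begin{equation}
2^{n/2}(3\cdot2^{-m})^{n/(2M)}\le e^{-nE}.
\end{equation}

For part 2, fix a metric $q$, and let $o(x)$ be the ordering, ties included, of $q_1(x),\dotsc,q_M(x)$. There are at most $M^M$ orderings. If all observations have ordering $o$, so do the products $\prod_jq_i(x_j)$. Since $\Xc$ is finite, for large $n$ any two unequal products then differ by a factor greater than $M$. In that case, \eqref{eq:test} compares decisions lexicographically by their numbers of unacceptable hypotheses at the successive levels of $o$. The decision thus depends only on $o$. For each conflict $S$, let $i(S,o)\in S$ be a hypothesis for which this decision is unacceptable.

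Draw the pairs $(a_S,b_S)$ independently and uniformly. Let $U_S$ be the fraction of pairs $(w,v)$ for which
\begin{equation}\label{eq:wrong}
i\big(S,o(x(S,w,v))\big)\ne j(S,v).
\end{equation}
For fixed $(w,v)$, the symbol $x(S,w,v)$ is independent of $a_S$, and hence of $j(S,v)$. Thus $\EE[U_S]\ge\frac12$, and Markov's inequality gives $\Pr[U_S<\frac14]\le\frac23$. The $U_S$ are independent, so all of them are below $\frac14$ with probability at most $(2/3)^N$. Counting circuits as before, we can fix the pairs $(a_S,b_S)$ so that every metric of size at most $cN/\log N$ has a conflict $S$ with $U_S\ge\frac14$.

For such a metric and conflict, some ordering $o$ occurs together with \eqref{eq:wrong} for at least a fraction $M^{-M}/4$ of the pairs $(w,v)$. Under hypothesis $i(S,o)$, an observation therefore has ordering $o$ with probability at least $(2M)^{-M}/8$. When all $n$ observations have this ordering and $n$ is large, the test errs. Hence, for large $n$,
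\begin{equation}
\epsilon_n(\hat\phi_q)\ge\frac1M\big(8(2M)^M\big)^{-n},
\end{equation}
which proves part 2.

In the corollary, statement 2 implies statement 1 by Theorem~\ref{thm:exp}. Conversely, for a loss with $N\ge2$, apply Theorem~\ref{thm:explower} with $E=\lceil M\log(2M)\rceil+5$ and an even $n=M^{O(1)}$ for which $\Delta_n\le1$. We may take $s=(M|\Ac|)^{O(1)}$. The right-hand side of \eqref{eq:expmatch} is then at least $M\log(2M)+4$. Statement 1 thus requires $cN/\log N<s^C$, so $N$ is bounded by a polynomial in $M|\Ac|$.

\end{document}
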